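\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of the latent dimension bounds for autoencoders of PDEs parametrized by random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep autoencoders are widely used to compress the solutions of parametrized Partial Differential Equations (PDEs). For problems driven by a Gaussian random field, Franco, Fraulin, Manzoni and Zunino bounded the optimal mean reconstruction error in latent dimension $n$ by the smaller of two spectral tails, one for the input and one for the output. We give a short proof that covers the $L^2$ and $L^\infty$ versions of their theorem at once. It reduces the problem to a deterministic one on the control set, where the Cauchy--Schwarz inequality suffices, and it removes the logarithmic factor and the restriction on $n$ from the $L^\infty$ version. The reduction uses the fact that admissible encoders may be large outside the control set. We also show that one elementary moment estimate gives the original bounds with the original decoders.
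\end{abstract}

\section{Introduction}

When a parametrized PDE has to be solved many times, it is common to replace the numerical solver with a cheaper Reduced Order Model (ROM). In the Deep Learning based ROMs of \cite{FDM,FMZ}, an encoder $\Psi'$ represents each solution by $n$ latent variables, and a decoder $\Psi$ reconstructs it. For finitely many deterministic parameters, the choice of $n$ was analyzed in \cite{FMZ} by means of the manifold widths of \cite{DHM}.

Franco, Fraulin, Manzoni and Zunino \cite{FFMZ} extended the analysis to solutions $u=\G(\mu)$ that depend on a Gaussian random field $\mu$. Their main result, Theorems 4 and 5 in \cite{FFMZ}, bounds the infimum of
\[
\E\|u-\Psi(\Psi'(u))\|
\]
over a class of \emph{admissible} autoencoders, in terms of the Kosambi--Karhunen--Lo\`eve (KKL) expansions of $\mu$ and $u$. Their encoder is obtained from the Kuratowski--Ryll-Nardzewski selection theorem and a truncation of the input space. In the $L^\infty$ case, its error is estimated with Dudley's entropy integral, the Borell--TIS inequality and a uniform H\"older bound for truncated covariance kernels. We are not aware of any other proof.

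Here we prove the result without these tools. First, a nearest neighbor search over rational points yields admissible encoders, so only distances to the range of the decoder matter. Second, the latent variables must obey a prescribed bound only on a \emph{control set} $B$. States outside $B$ can therefore be approximated arbitrarily well along a polygonal path attached to the decoder. It remains to approximate $B$, which is a Lipschitz image of an ellipsoid, and this takes a few lines.

The second step takes full advantage of the definition of admissibility, and the decoders it produces are not meant for computation (Remark~\ref{rem:scope}). For this reason we also prove the original bounds without that step, using the decoders of \cite{FFMZ} (Theorem~\ref{thm:plain}).

Several ingredients come from earlier work. The two KKL decoders, and the idea of encoding by best approximation, are those of \cite{FFMZ}. Nearest neighbor coding is standard in vector quantization \cite{GL}. Polygonal paths through a net are used by Petrova and Wojtaszczyk \cite[Lemma 2.6]{PW} for Lipschitz widths, and by Yang, Li and Wang \cite{YLW} for generative networks. The moment estimate is proved by Kolmogorov's classical chaining argument. Our contribution is the reduction to the control set and the proof that results from it.

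Sections~\ref{sec:setup} and~\ref{sec:prelim} contain the hypotheses and some basic facts. The error bounds are stated and proved in Section~\ref{sec:main}, and Appendix~\ref{app} contains the moment estimate.

\section{Problem setup}\label{sec:setup}

Let $\Omega\subset\R^d$ be a bounded domain, let $X=L^q(\Omega)$ with $q\in\{2,\infty\}$, and let $(V,\|\cdot\|)$ be a Hilbert space. We write $|\cdot|$ for the norms of $\R^n$ and $\ell^2$. The \emph{local variation} of a map $F$ between normed spaces is
\[
\|\partial F\|(w):=\limsup_{h\to0}\frac{\|F(w+h)-F(w)\|}{\|h\|}.
\]
We consider $u:=\G(\mu)$ under the hypotheses of \cite{FFMZ}.
\begin{itemize}
\item[(H1)] The operator $\G:X\to V$ satisfies $\|\partial\G\|(\nu)\le Ae^{\gamma\|\nu\|_X}$ for all $\nu\in X$, where $A,\gamma>0$.
\item[(H2)] The random field $\mu$ is Gaussian, with mean $m\in X$ and covariance kernel $\Cov$. If $q=\infty$, the kernel is Lipschitz continuous. If $q=2$, the kernel and the trajectories are square integrable.
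\end{itemize}
The condition on the trajectories is implicit in \cite{FFMZ}, since $\G(\mu)$ is otherwise undefined. We leave aside the case of a deterministic $\mu$, in which a constant decoder is exact.

\section{Preliminaries}\label{sec:prelim}

\subsection{Local variation and the mean value inequality}

\begin{lemma}\label{lem:mv}
If $\|\partial F\|\le a$ on the segment joining $w_0$ and $w_1$, then $\|F(w_1)-F(w_0)\|\le a\|w_1-w_0\|$. In particular, $\G$ is $Ae^{\gamma\rho}$-Lipschitz on the ball $\{\|\nu\|_X\le\rho\}$.
\end{lemma}

\begin{proof}
Fix $b>a$ and let $w_t:=w_0+t(w_1-w_0)$. Since $F$ is continuous on the segment, there is a largest $t\in[0,1]$ with $\|F(w_t)-F(w_0)\|\le bt\|w_1-w_0\|$. If $t<1$, then $\|\partial F\|(w_t)<b$ and the triangle inequality would give a larger one. Hence $t=1$, and we let $b\downarrow a$.
\end{proof}

\subsection{Series expansions of the input and output fields}

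We use the theorems of Mercer and Karhunen--Lo\`eve in the following form; see, e.g., \cite[Chapters 4 and 7]{HE}. The covariance operator of $\mu$ has summable eigenvalues $\lambda_1^\mu\ge\lambda_2^\mu\ge\dots\ge0$ and $L^2$-orthonormal eigenfunctions $\varphi_i$. There are independent standard normal variables $\eta_i$ such that
\[
\mu=m+\sum_{i\ge1}\eta_if_i,\qquad f_i:=\sqrt{\lambda_i^\mu}\,\varphi_i,
\]
with mean square convergence in $L^2(\Omega)$. If $\Cov$ is Lipschitz, then the $f_i$ are continuous on $\overline\Omega$ and $\Cov(x,y)=\sum_if_i(x)f_i(y)$ uniformly.

The two input tails considered in \cite{FFMZ} are instances of a single quantity,
\[
\tau_n^\mu:=\Big\|\Big(\sum_{i>n}f_i^2\Big)^{1/2}\Big\|_X=
\begin{cases}
\big(\sum_{i>n}\lambda_i^\mu\big)^{1/2},&q=2,\\[3pt]
\big\|\sum_{i>n}\lambda_i^\mu\varphi_i^2\big\|_{L^\infty(\Omega)}^{1/2},&q=\infty,
\end{cases}
\]
which is finite and decreases to zero. The Cauchy--Schwarz inequality, applied pointwise in $\Omega$, gives
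\begin{equation}\label{eq:cs}
\Big\|\sum_{i>n}c_if_i\Big\|_X\le\tau_n^\mu\,|\cc|\qquad\text{for all }\cc\in\ell^2,\ n\ge0.
\end{equation}

Part (i) of the next lemma is the standard integrability property that is needed to define the expansion of $u$. Parts (ii) and (iii) are used in Section~\ref{sec:main} only for Theorem~\ref{thm:plain}.

\begin{lemma}\label{lem:mom}
Assume (H1) and (H2), and let $Z_n:=\sum_{i>n}\eta_if_i$ for $n\ge0$. Then:
\begin{itemize}
\item[(i)] $\mu\in X$ almost surely, $u$ is Bochner measurable, and $\E\|u\|^2<\infty$;
\item[(ii)] $\sup_n\E\, e^{\beta\|Z_n\|_X}<\infty$ for all $\beta>0$;
\item[(iii)] $\E^{1/r}\|Z_n\|_X^r\le C\sqrt r\,(\tau_n^\mu+2^{-r})$ for all integers $r\ge4d$, with $C=C(\Omega,\Cov)$.
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app}. By (i), the operator $v\mapsto\E[\langle u,v\rangle u]$ is positive semidefinite with finite trace $\E\|u\|^2$. Let $\lambda_1^u\ge\lambda_2^u\ge\dots$ be its eigenvalues, with orthonormal eigenvectors $v_i$; if $\dim V<\infty$, we pad both sequences with zeros. The orthogonal projection $P$ onto the span of $v_1,\dots,v_n$ satisfies
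\begin{equation}\label{eq:pod}
\E\|u-Pu\|\le\E^{1/2}\|u-Pu\|^2=\Big(\sum_{i>n}\lambda_i^u\Big)^{1/2}=:\tau_n^u.
\end{equation}

\section{Error bounds for autoencoder-based reduction}\label{sec:main}

\subsection{Admissible autoencoders and reduction to the control set}

In this subsection, $V$ may be any Banach space and $u$ any Bochner integrable $V$-valued random variable. Fix a control set $B\subset V$ and $M,L>0$. Following \cite{FFMZ}, the admissible encoders and decoders are
\begin{align*}
\mathcal E_{B,M}&:=\big\{\Psi':V\to\R^n\text{ measurable}:\ \E|\Psi'(u)|<\infty,\ \ |\Psi'|\le M\text{ on }B\big\},\\
\mathcal D_{M,L}&:=\big\{\Psi:\R^n\to V\text{ measurable}:\ \|\partial\Psi\|\le L\text{ on }[-M,M]^n\big\},
\end{align*}
and the quantity of interest is
\[
\delta_{n,M,L}:=\inf_{\Psi'\in\mathcal E_{B,M},\ \Psi\in\mathcal D_{M,L}}\E\|u-\Psi(\Psi'(u))\|.
\]
Let $K$ be the closed Euclidean unit ball of $\R^n$. We first eliminate the encoder.

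\begin{lemma}\label{lem:enc}
Let $\Psi:\R^n\to V$ be continuous, with $\|\partial\Psi\|\le L$ on $[-1,1]^n$, and set
\[
D_\Psi(v):=\begin{cases}\dist(v,\Psi(K)),&v\in\overline B,\\ \dist(v,\Psi(\R^n)),&v\notin\overline B.\end{cases}
\]
Then $\delta_{n,M,L}\le\E D_\Psi(u)$ for all $M\ge1$, even if the decoder is required to be $\Psi(\cdot/M)$.
\end{lemma}

\begin{proof}
Enumerate $\mathbb Q^n$ as $\cc_1=0,\cc_2,\dots$ Let $\Psi_k'(v)$ be the first minimizer of $\cc\mapsto\|v-\Psi(\cc)\|$ among $\cc_1,\dots,\cc_k$, where only the points in $K$ compete if $v\in\overline B$. This map is Borel measurable, takes finitely many values and sends $B$ into $K$. Hence $M\Psi_k'\in\mathcal E_{B,M}$, while $\Psi(\cdot/M)\in\mathcal D_{M,L}$. The error of this pair at $v$ is $\|v-\Psi(\Psi_k'(v))\|$. It is at most $\|v-\Psi(0)\|$, and it tends to $D_\Psi(v)$ as $k\to\infty$ by continuity of $\Psi$. Dominated convergence concludes the proof.
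\end{proof}

Next, we eliminate the states that lie outside the control set.

\begin{proposition}\label{prop:red}
Let $F:K\to V$ be $R$-Lipschitz. Then, for all $M\ge1$ and $L\ge R+1$,
\[
\delta_{n,M,L}\le\E\big[\mathbf 1_{\overline B}(u)\,\dist(u,F(K))\big].
\]
\end{proposition}

\begin{proof}
Being Bochner measurable, $u$ lies almost surely in the closure of a sequence $\{w_k\}_{k\ge1}\subset V$. Fix a unit vector $\mathbf e\in\R^n$. Let $g:[0,\infty)\to V$ vanish on $[0,1]$ and then visit the points $w_k-F(\mathbf e)$ in order, along straight segments. We traverse a segment of length $s$ at constant speed in time $s+1$, so that $g$ is $1$-Lipschitz. With $\Pi$ the nearest point projection onto $K$, define
\[
\Psi(\cc):=F(\Pi\cc)+g(|\cc|).
\]
This map is $(R+1)$-Lipschitz on $\R^n$ and equals $F$ on $K$. Since $\Psi(t\mathbf e)=F(\mathbf e)+g(t)$ for $t\ge1$, its range contains every $w_k$. Thus $\dist(u,\Psi(\R^n))=0$ almost surely, and Lemma~\ref{lem:enc} gives the claim.
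\end{proof}

\subsection{Error bounds: finite rank case}

As a first application, we recover Theorem 3 of \cite{FFMZ}.

\begin{theorem}\label{thm:finite}
Let $V$ be a Banach space and let $\G:\R^p\to V$ be locally Lipschitz. Let $\boldsymbol\mu$ be a random vector in $\R^p$ such that $u=\G(\boldsymbol\mu)$ is Bochner integrable, and let $B:=\G(\{|\cc|\le1\})$. There is $L_0>0$ such that $\delta_{n,M,L}=0$ for all $n\ge p$, $M\ge1$ and $L\ge L_0$.
\end{theorem}

\begin{proof}
The map $F(\cc):=\G(c_1,\dots,c_p)$ is Lipschitz on the compact set $K$, and $F(K)=B=\overline B$. Apply Proposition~\ref{prop:red}.
\end{proof}

\subsection{Error bounds: infinite dimensional case}

We return to the setting of Section~\ref{sec:setup}. The control set of \cite{FFMZ} is
\[
B:=\{H(\cc):\cc\in\ell^2,\ |\cc|\le1\},\qquad\text{where}\quad H(\cc):=\G\Big(m+\sum_{i\ge1}c_if_i\Big).
\]
Theorems 4 and 5 of that paper assert that
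\begin{equation}\label{eq:orig}
\delta_{n,M,L}\le C\,\theta\,\min\{\tau_n^\mu,\tau_n^u\}\qquad\text{for all }M\ge1,\ L\ge L_0,
\end{equation}
in the following two cases, respectively:
\begin{itemize}
\item[(a)] $q=2$, $\theta=1$, and $n\ge1$ is arbitrary;
\item[(b)] $q=\infty$, $\theta=\sqrt{\log(1/\epsilon)}$ with $0<\epsilon<1/2$, and $n\ge1$ is such that $\sum_{i>n}\lambda_i^\mu$ is either zero or at least $\epsilon$.
\end{itemize}
The constant $C$ depends only on the data, that is, on $\Omega$, $\G$ and the law of $\mu$. The threshold $L_0$ may also depend on $n$; see Remark~\ref{rem:L}. We prove a stronger statement.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), with $q=2$ or $q=\infty$. Let $\Lambda:=Ae^{\gamma(\|m\|_X+\tau_0^\mu)}$ and $R:=\Lambda\tau_0^\mu$. Then, for all $n\ge1$, $M\ge1$ and $L\ge R+1$,
\[
\delta_{n,M,L}\le\min\{\Lambda\tau_n^\mu,\ \tau_n^u\}.
\]
In particular, \eqref{eq:orig} holds in both cases, with $C=\max\{\Lambda,1\}/\sqrt{\log2}$ and $L_0=R+1$.
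\end{theorem}

The proof uses two maps from $\R^n$ to $V$,
\[
F_{\rm in}(\cc):=H(c_1,\dots,c_n,0,0,\dots),\qquad F_{\rm out}(\cc):=P\G(m)+R\sum_{i=1}^nc_iv_i.
\]
Up to affine changes of the latent variables, these are the decoders of \cite{FFMZ}. For Theorem~\ref{thm:main} we only need their restrictions to $K$. The next result uses them on all of $\R^n$, with no path attached.

\begin{theorem}\label{thm:plain}
Assume (H1) and (H2). In both cases (a) and (b), the bound \eqref{eq:orig} remains true if the decoder is required to be $F_{\rm in}(\cdot/M)$ or $F_{\rm out}(\cdot/M)$. One may take $L_0=A\tau_0^\mu e^{\gamma(\|m\|_X+\sqrt n\,\tau_0^\mu)}$.
\end{theorem}

\begin{remark}\label{rem:scope}
The admissibility constraints were introduced in \cite{FFMZ} to exclude space-filling constructions; see \cite{CDPW} for the role of stability in nonlinear approximation. Proposition~\ref{prop:red} shows that they do so only on the control set. Indeed, taking $F=0$ gives $\delta_{n,M,L}=0$ for all $n,M,L\ge1$ whenever $\mathbb P(u\in\overline B)=0$.

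This happens, for instance, if $\G$ is injective and all the $\lambda_i^\mu$ are positive. By \eqref{eq:cs}, the operator $\cc\mapsto\sum_ic_if_i$ is compact on $\ell^2$, so $B$ is compact. Moreover, $u\in B$ forces $\sum_i\eta_i^2\le1$, which has probability zero. In such cases the informative statement is Theorem~\ref{thm:plain}, which specifies the decoder.
\end{remark}

\begin{remark}\label{rem:L}
In \cite{FFMZ} the threshold is written $L_0(n,\G)$, with the field $\mu$ fixed. The value constructed there also depends on the law of $\mu$, and this is unavoidable. Take $V=\R$, $\varphi\equiv|\Omega|^{-1/2}$, $\G(\nu)=\int_\Omega\nu\varphi$ and $\mu=s\eta_1\varphi$ with $s>0$, so that $B=[-s,s]$ and $\tau_1^\mu=0$. By Lemma~\ref{lem:mv}, an admissible decoder maps $[-1,1]$ into an interval of length at most $2L$. Hence $\delta_{1,1,L}=0$ requires $L\ge s$.
\end{remark}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:plain}}

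\begin{proof}[Proof of Theorem \ref{thm:main}]
If $|\cc|\le1$, then \eqref{eq:cs} places $m+\sum_ic_if_i$ in the ball of radius $\|m\|_X+\tau_0^\mu$, on which $\G$ is $\Lambda$-Lipschitz by Lemma~\ref{lem:mv}. Using \eqref{eq:cs} again, we find that $H$ is $R$-Lipschitz on the unit ball of $\ell^2$, and that $\|H(\cc)-F_{\rm in}(c_1,\dots,c_n)\|\le\Lambda\tau_n^\mu$ on that ball. Therefore
\begin{equation}\label{eq:in}
\dist(v,F_{\rm in}(K))\le\Lambda\tau_n^\mu\qquad\text{for all }v\in\overline B.
\end{equation}
Since $H(0)=\G(m)$, every $v\in\overline B$ also satisfies $\|Pv-P\G(m)\|\le\|v-H(0)\|\le R$. This means that $Pv\in F_{\rm out}(K)$, so
\begin{equation}\label{eq:out}
\dist(v,F_{\rm out}(K))\le\|v-Pv\|\qquad\text{for all }v\in\overline B.
\end{equation}
Both maps are $R$-Lipschitz on $K$. Proposition~\ref{prop:red} now gives $\delta_{n,M,L}\le\Lambda\tau_n^\mu$ by \eqref{eq:in}, and $\delta_{n,M,L}\le\tau_n^u$ by \eqref{eq:out} and \eqref{eq:pod}.
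\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
By Lemma~\ref{lem:mv} and \eqref{eq:cs}, both maps are continuous and have local variation at most $L_0$ on $[-1,1]^n$. We apply Lemma~\ref{lem:enc} to each of them.

The range of $F_{\rm out}$ is the range of $P$. Together with \eqref{eq:out} and \eqref{eq:pod}, this gives $\E D_{F_{\rm out}}(u)\le\tau_n^u$. As $\theta\ge\sqrt{\log 2}$, it remains to show that $\E D_{F_{\rm in}}(u)\le C\theta\tau_n^\mu$.

The range of $F_{\rm in}$ contains $\G(\mu-Z_n)$. Hence \eqref{eq:in}, Lemma~\ref{lem:mv}, H\"older's inequality and Lemma~\ref{lem:mom}(ii) yield
\[
\E D_{F_{\rm in}}(u)\le\Lambda\tau_n^\mu+A\,\E\Big[e^{\gamma(\|m\|_X+\|Z_0\|_X+\|Z_n\|_X)}\|Z_n\|_X\Big]\le\Lambda\tau_n^\mu+C\,\E^{1/2}\|Z_n\|_X^2.
\]
If $q=2$, or if $\sum_{i>n}\lambda_i^\mu=0$, then $\E^{1/2}\|Z_n\|_X^2=\tau_n^\mu$ and we are done. Otherwise $q=\infty$ and $\epsilon\le\sum_{i>n}\lambda_i^\mu\le|\Omega|(\tau_n^\mu)^2$. Choose $r:=4d+\lceil\log_2(1/\epsilon)\rceil$, so that $\sqrt r\le C\theta$ and $2^{-r}\le\sqrt\epsilon\le|\Omega|^{1/2}\tau_n^\mu$. Then Lemma~\ref{lem:mom}(iii) gives $\E^{1/2}\|Z_n\|_X^2\le C\theta\tau_n^\mu$.
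\end{proof}

\section{Conclusions}

The bounds of \cite{FFMZ} for random vectors, $L^2$ fields and $L^\infty$ fields all follow from one reduction to the control set. In this argument, Gaussianity serves only to guarantee that the two expansions exist. If the decoders are required to be the original ones, one moment estimate is enough. The proof also suggests that lower bounds on the latent dimension will require constraints on the encoder over a set that carries a substantial part of the law of $u$.

\appendix
\section{Technical proof for Section \ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Constants $C$ depend only on $\Omega$ and $\Cov$. A standard normal variable satisfies $\E^{1/r}|\eta|^r\le\sqrt r$. Bounding a maximum by a sum, we get
\begin{equation}\label{eq:max}
\E^{1/r}\max_{j\le J}|Y_j|^r\le J^{1/r}s\sqrt r
\end{equation}
for any centered Gaussian variables $Y_1,\dots,Y_J$ with variances at most $s^2$.

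We first prove (iii) for a finite sum $Z=\sum_{n<i\le N}\eta_if_i$. If $q=2$, Minkowski's inequality applied to $\|Z\|_X^2=\sum_{n<i\le N}\lambda_i^\mu\eta_i^2$ gives $\E^{1/r}\|Z\|_X^r\le\sqrt r\,\tau_n^\mu$. If $q=\infty$, then $Z$ is continuous, $\E Z(x)^2\le(\tau_n^\mu)^2$, and
\[
\E|Z(x)-Z(y)|^2\le\sum_{i\ge1}|f_i(x)-f_i(y)|^2=\Cov(x,x)-2\Cov(x,y)+\Cov(y,y)\le C|x-y|.
\]
Consider the nested partitions of $\R^d$ into half-open grid cubes of side $4^{-k}$, $k\ge0$. In each cube that meets $\Omega$ choose a point of $\Omega$, and let $\pi_kx$ be the point chosen in the cube of side $4^{-k}$ containing $x$. As $x$ ranges over $\Omega$, the pair $(\pi_kx,\pi_{k+1}x)$ takes at most $C4^{kd}$ values, and $|\pi_{k+1}x-\pi_kx|\le\sqrt d\,4^{-k}$. Write
\[
Z(x)=Z(\pi_rx)+\sum_{k\ge r}\big[Z(\pi_{k+1}x)-Z(\pi_kx)\big].
\]
Taking the supremum over $x$ in each term and applying \eqref{eq:max}, we obtain
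\[
\E^{1/r}\|Z\|_X^r\le C\sqrt r\,\Big(4^d\tau_n^\mu+\sum_{k\ge r}4^{kd/r}2^{-k}\Big)\le C\sqrt r\,(\tau_n^\mu+2^{-r}).
\]
Here the geometric series starts at $4^d2^{-r}$ and has ratio at most $2^{-1/2}$, because $r\ge4d$.

In both cases, the bound can be made arbitrarily small, uniformly in $N$, by taking first $r$ and then $n$ large. Since the left-hand side is nondecreasing in $r$, the series $\sum_i\eta_if_i$ is Cauchy in every Bochner space $L^s(\mathbb P;X)$, $1\le s<\infty$. Its sum is $\mu-m$, because $X$ embeds in $L^2(\Omega)$. Letting $N\to\infty$ proves (iii).

In particular, $\E^{1/r}\|Z_n\|_X^r\le C\sqrt r$ for all integers $r\ge1$ and $n\ge0$. Hence
\[
\E\, e^{\beta\|Z_n\|_X}\le1+\sum_{r\ge1}\frac{(C\beta\sqrt r)^r}{r!}<\infty,
\]
which is (ii). Finally, $u$ is a continuous function of the Bochner measurable variable $\mu=m+Z_0$, and Lemma~\ref{lem:mv} gives $\|u-\G(m)\|\le Ae^{\gamma\|m\|_X}e^{(\gamma+1)\|Z_0\|_X}$. Thus (i) follows from (ii).
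\end{proof}

\end{document}
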